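# The Price of Knowledge Continuity: Sharp Expressiveness Bounds for Every Data Distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

*Knowledge continuity*, introduced by Sun, Ma, Ge and Vosoughi, asks that a model have small *volatility*: the difference quotient of its loss should be small on average over pairs of data points. They show that this is compatible with universal approximation, but give no rates. We determine its cost up to constant factors, for $s$-Hölder targets on $[0,1]^d$ and arbitrary model classes of capacity $n$, with representations normalized by their Lipschitz constants.

If $s>1$ and $d\ge2$, knowledge continuity is free. For every data distribution, the error and the volatility at every point can both be made $O(n^{-s/d})$, a full derivative better than Lipschitz approximation gives. The mean in the definition can be strengthened to a $p$-th moment at no cost exactly when $p<d$. If $s=1$, the worst-case capacity is multiplied by the relative entropy of the data, so there is no distribution-free rate. If $s<1$, there are a distribution and a target on which every network with piecewise polynomial activations from a fixed finite list has infinite volatility. This proves a corrected form of a conjecture of Sun et al.

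## 1 Introduction

A Lipschitz bound constrains a model at every pair of inputs. Sun et al. [1] proposed to constrain only the average, over pairs drawn from the data, of the change in loss divided by the distance between representations. One of their main arguments for this relaxation is that it does not reduce expressiveness.

Two results support that argument. The first makes error and volatility tend to zero, but uses the discrete metric, in which distinct inputs are never close [1, Prop. 4.3]. The second keeps the input metric, but assumes $\mathbb E\,|x-x'|^{-1}<\infty$ and concludes only that the volatility is finite [1, Prop. 4.4]. Neither bounds the size of the model. The authors conjecture an obstruction in finite-dimensional representations [1, Conj. 4.5], and they leave open whether their bounds can be tightened. We study the quantitative question:

> *How much larger must a model be if it has to be knowledge continuous as well as accurate?*

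The difficulty is that data can cluster at arbitrarily many scales, and a tiny error inside a tiny cluster can be very volatile. We make three contributions.

- For targets smoother than Lipschitz, we construct optimally accurate models whose volatility is controlled at every point, under any distribution. The uniform distribution turns out to be a worst case.
- We prove matching lower bounds against all classes of a given capacity, for every smoothness and every moment. Lipschitz smoothness is the threshold. At the threshold the price is the relative entropy of the data, and below it the price is infinite.
- For smooth targets in dimension at least two, we identify the leading coefficient of the optimal rate for each individual distribution, up to constant factors.

## 2 Related Works

**Approximation by neural networks.** ReLU networks reach uniform error $\epsilon$ on $s$-smooth targets with about $\epsilon^{-d/s}$ weights [2]; see [3] for recent optimal bounds in terms of width and depth. Uniform error does not control volatility under a general distribution. Approximation in $W^{1,\infty}$ does, and Gühring, Kutyniok and Petersen [4] achieve it with about $\epsilon^{-d/(s-1)}$ weights. This is the best distribution-free bound on volatility that we know how to derive from earlier work, apart from savings in weights that come from greater depth. We lower the exponent to $d/s$ at constant depth.

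**Widths and adaptive meshes.** Adapting a partition to an arbitrary measure goes back to Birman and Solomyak [5], who estimate errors in $L^q(\mu)$. Our functional is instead a singular integral against $\mu\otimes\mu$. Lower bounds against classes of finite pseudo-dimension are due to Maiorov and Ratsaby [6]. We adapt their counting approach to an unsigned loss, which can be flat without being small. Our formula for individual distributions is modeled on Zador's theorem in quantization [7].

For the uniform distribution and $p>d$, our functional is a fractional Sobolev seminorm, so the exponent there is the classical one. What is new for $s>1$ is that no other distribution is worse.

**Averaged smoothness.** The works [8, 9] bound sample complexity using the average of a function's largest local slope, whereas volatility averages over both endpoints. Guarantees for a pair that depend on the mass of the ball it spans appear as *scaling distortion* in metric embeddings [10]. Weak-type estimates for difference quotients under Lebesgue measure are studied in [11].

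## 3 Preliminaries

**Notations.** Let $\mathcal X=[0,1]^d$, with the maximum norm $|\cdot|$, closed balls $B(x,r)\subset\mathcal X$ and Lebesgue measure $\lambda$. A *distribution* is any Borel probability measure $\mu$ on $\mathcal X$. Its relative entropy is $\mathrm{KL}(\mu)=\int\rho\log\rho\,d\lambda$ if $\mu$ has a density $\rho$, and is infinite otherwise.

For $s>0$, the class $\mathcal F^s$ consists of the functions whose partial derivatives of order at most $\lceil s\rceil-1$ are bounded by 1, and whose derivatives of that top order are $(s-\lceil s\rceil+1)$-Hölder with constant 1. Thus $\mathcal F^1$ is the Lipschitz ball. Positive constants $c,C$, and those implicit in $\asymp$, depend only on $d,s,p$.

**Volatility.** A *model* is a Borel function $g:\mathcal X\to\mathbb R$. Its loss on a target $f$ is $\ell=|g-f|$.

**Definition 1 ($p$-Volatility).** For $1\le p<\infty$, let
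$$S(x,x')=\frac{|\ell(x)-\ell(x')|}{|x-x'|},\qquad V_p(g,f)=\Big(\iint S^p\,d\mu\,d\mu\Big)^{1/p},$$
where $S=0$ on the diagonal.

For the trivial metric decomposition [1, Remark 1], expected $\epsilon$-knowledge continuity means $V_1<\epsilon$. Pointwise $\epsilon$-knowledge continuity at $x$ means $\int S(x,x')\,d\mu(x')<\epsilon$.

*Remark 1 (Hidden layers).* Multiplying a hidden metric by a large constant makes any finite volatility small, so a normalization is needed. If the map from the input to a hidden layer is $K$-Lipschitz, then $K$ times the volatility in that layer is at least $V_1$. This product is the quantity that enters the input-space bounds [1, Prop. 4.6, Cor. 4.7]. Our lower bounds therefore apply to it for every Lipschitz representation, of any dimension. Our upper bounds use the trivial decomposition, where $K=1$.

*Remark 2 (Equal predictions).* Definition 2 of [1] omits pairs with equal predictions, while the proofs and the estimator in [1] use all pairs. We use all pairs. The two conventions agree whenever the level sets of $g$ are $\mu$-null.

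## 4 The Price of Knowledge Continuity

We first define the best volatility available at a given model size. We then bound it from above and below, and finally describe its dependence on the distribution. Complete proofs are in the appendices.

### 4.1 Defining the Price

Volatility compares two inputs, so we measure size by a two-point version of the pseudo-dimension.

**Definition 2 (Capacity).** The capacity $\operatorname{cap}(\mathcal U)$ of a class of models is the VC dimension of the family of sets
$$\{(x,x',a,t)\in\mathcal X^2\times\{\pm1\}\times\mathbb R:\ g(x)+a\,g(x')>t\},\qquad g\in\mathcal U.$$

A linear space of dimension $n$ has capacity at most $n$, and so does a class described by $n$ bits. For networks, apply the VC bounds of [12] to two copies placed side by side. A ReLU architecture with $W$ parameters and $L$ layers then has capacity $O(WL\log W)$. With fixed piecewise polynomial activations, the capacity is $O(WL\log W+WL^2)$.

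**Definition 3 (Volatility Width).**
$$\mathcal W_n^{s,p}(\mu)=\inf_{\operatorname{cap}(\mathcal U)\le n}\ \sup_{f\in\mathcal F^s}\ \inf_{g\in\mathcal U}V_p(g,f).$$

The class may depend on $\mu$. No accuracy is required, so our lower bounds also cover models that give up accuracy to flatten their loss. For comparison, the optimal rate for accuracy alone is $n^{-s/d}$ [6].

### 4.2 Knowledge Continuity under Every Distribution

**Theorem 4.1.** *Let $s\ge1$ and $0<\epsilon\le1$, and let $\mu$ be any distribution. If $s>1$, put $\kappa=1$. If $s=1$, put $\kappa=1+\mathrm{KL}(\mu)$ and assume that it is finite. There is a linear space $\mathcal U$ of dimension at most $C\kappa\,\epsilon^{-d/s}$ such that every $f\in\mathcal F^s$ has a model $g\in\mathcal U$ with $\|g-f\|_\infty\le C\epsilon$ and*
$$S(x,x')\le C\min\Big\{\epsilon^{1-1/s},\ \frac{\epsilon}{\mu(B(x,|x-x'|))^{1/d}}\Big\}\qquad\text{for all }x\ne x'.\tag{4.1}$$
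*Consequently, for every $x\in\mathcal X$ and $t>0$,*
$$\mu\{x':S(x,x')>t\}\le(C\epsilon/t)^d.\tag{4.2}$$
*The models are computed by a single architecture of constant depth, with $C\kappa\,\epsilon^{-d/s}$ weights and ReLU and squared-ReLU units.*

*Proof outline.* Each ball of data demands a certain mesh size. We take the largest 1-Lipschitz mesh function that meets all these demands. The number of cells is at most $C\epsilon^{-d/s}\int M^{1/s}d\lambda$, where $M$ is the Hardy–Littlewood maximal function of $\mu$. For $s>1$ this integral is bounded independently of $\mu$. For $s=1$ it is bounded by the relative entropy. See Appendix A. ∎

For $d\ge2$, (4.2) gives pointwise $C\epsilon$-knowledge continuity at every point. When $s>1$, this includes discrete distributions and those that violate the integrability hypothesis of [1]. The tail in (4.2) and the cutoff in (4.1) are both optimal.

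**Theorem 4.2.** *Let $s>0$, $n\ge1$ and $\operatorname{cap}(\mathcal U)\le n$. There is an $f\in\mathcal F^s$ such that, for every $g\in\mathcal U$ and every $r\in[n^{-1/d},1]$,*
$$(\lambda\otimes\lambda)\{S\ge c\,n^{-s/d}/r\}\ge c\,r^d.$$

*Proof outline.* Place bumps of random heights in at least $32n$ cubes. If the loss is nearly constant on a cube, two evaluations of the model narrow that cube's height to two candidates. A class of capacity $n$ cannot do this for half of the cubes. See Appendix B. ∎

Taking $r=n^{-1/d}$ shows that every model has a pair with slope at least $c\,n^{-(s-1)/d}$. A distribution could sit on that pair. ***The gain of one derivative over Lipschitz approximation is therefore possible only because the model adapts to the data.***

### 4.3 Limits of Expressiveness

The next theorem gives the worst-case width in all regimes. The choice $H=\infty$ allows every distribution.

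**Theorem 4.3.** *Let $d\ge1$, $n\ge2$, $1\le p<\infty$ and $1\le H\le\infty$. Up to constant factors, $\sup_{\mathrm{KL}(\mu)\le H}\mathcal W_n^{s,p}(\mu)$ is as follows.*

| | $p<d$ | $p=d$ | $p>d$ |
|---|---|---|---|
| $s>1$ | $n^{-s/d}$ | $n^{-s/d}(\log n)^{1/d}$ | $n^{-(s-1)/d-1/p}$ |
| $s=1$ | $\min\{1,\frac Hn\}^{1/d}$ | $\min\{1,\frac{H+\log n}{n}\}^{1/d}$ | $\min\{1,\frac Hn\}^{1/p}$ |
| $s<1$ | $\infty$ | $\infty$ | $\infty$ |

*The upper bounds are attained by linear spaces, and they remain true when $\|g-f\|_\infty$ is added to $V_p$. The first row is attained by $\mu=\lambda$.*

*Proof outline.* The first row follows by integrating the tails in Theorems 4.1 and 4.2. For the second row, spread the mass equally over about $H/d$ geometrically shrinking blocks. The slopes of a Lipschitz function do not shrink with the block, so a fixed fraction of the blocks must each be resolved. The critical entry $s=1$, $p=d$ needs a separate upper bound. See Appendix C. ∎

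Consider the original definition, $p=1$, with $d\ge2$. Accuracy $\epsilon$ on Lipschitz targets needs capacity $O(\epsilon^{-d})$ under every distribution. ***For small $\epsilon$, knowledge continuity needs capacity of order $H\epsilon^{-d}$ in the worst case.***

We now turn to [1, Conj. 4.5]. As printed, it says that for *every* target, finite-dimensional decompositions cannot make both error and volatility vanish. This fails for any target that lies in the model class. The meaningful question is whether *some* target is obstructed once the scale is normalized as in Remark 1.

**Theorem 4.4.** *There is a distribution $\mu$ with $\mathrm{KL}(\mu)\le1$ and the following property. For every $s<1$ and every countable union $\mathcal U$ of classes of finite capacity, some $f\in\mathcal F^s$ satisfies $V_1(g,f)=\infty$ for all $g\in\mathcal U$.*

The proof is in Appendix B. One may take $\mathcal U$ to be all networks, of all sizes, built from finitely many piecewise polynomial activations. With ReLU included, this is a universal approximator. Yet each of its members has infinite volatility in every Lipschitz representation.

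The restriction $s<1$ is exact. For a Lipschitz target, Lemma A.1 with a constant mesh $h$ gives $S\le C\min\{1,h/|x-x'|\}$. By dominated convergence, $V_p\to0$ as $h\to0$ under each fixed distribution.

### 4.4 Connections to Sparsity

Sun et al. call the inverse-distance factor in volatility *sparsity*. Its average is
$$U(x)=\int|x-x'|^{-1}\,d\mu(x').$$
Together with the density, it determines the price of an individual distribution.

**Theorem 4.5.** *Let $s>1$ and $d\ge2$. Let $\mu$ be any distribution, let $\rho$ be the density of its absolutely continuous part, and put $I=\int(\rho U)^{d/(d+s)}d\lambda$. Then $I<\infty$ and*
$$c\,I^{1+s/d}\le\liminf_{n\to\infty}n^{s/d}\,\mathcal W_n^{s,1}(\mu)\le\limsup_{n\to\infty}n^{s/d}\,\mathcal W_n^{s,1}(\mu)\le C\,I^{1+s/d}.$$

*Proof outline.* A cell of side $h$ contributes about $\rho Uh^{d+s}$ to the volatility. Both bounds equalize these contributions, and (4.1) supplies the domination needed to pass to the limit. See Appendix D. ∎

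In particular, every singular distribution has width $o(n^{-s/d})$.

## 5 Practical Applications

**A sharper certificate.** The certificate in [1, Thm. 4.1] rests on Markov's inequality and is linear in $\epsilon\delta/\eta$. For our models, (4.2) gives, at every reference point $x$,
$$\mu\{x':|x-x'|\le\delta,\ |\ell(x)-\ell(x')|>\eta\}\le(C\epsilon\delta/\eta)^d.$$

**Choosing the architecture from unlabeled data.** The distribution need not be known.

**Corollary 5.1.** *Let $s>1$ and $0<\alpha<1$. Apply Theorem 4.1 to the empirical measure $\hat\mu$ of $N\ge C\epsilon^{-d/s}\log\frac{2}{\epsilon\alpha}$ independent samples from $\mu$. With probability at least $1-\alpha$, its conclusions hold for $\mu$, simultaneously for all $f\in\mathcal F^s$.*

*Proof.* Balls are axis-parallel boxes, so the relative VC inequality [13] gives
$$\mathbb P\big[\exists B:\ \mu(B)-\hat\mu(B)>t\sqrt{\mu(B)}\big]\le4(2N+1)^{2d}e^{-Nt^2/4}.$$
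Take $t=\frac12\epsilon^{d/(2s)}$. With probability at least $1-\alpha$, every ball with $\mu(B)\ge\epsilon^{d/s}$ has $\hat\mu(B)\ge\mu(B)/2$. For lighter balls, the minimum in (4.1) is its first entry, which does not involve the measure. Hence (4.1) holds for $\mu$ with a larger constant, and (4.2) follows from it. ∎

## 6 Conclusion

The expressiveness claim of [1] holds in a strong form for targets smoother than Lipschitz in dimension at least two. It holds at the optimal model size, at every point, under every distribution, and for all moments below the dimension. It cannot be extended at the same cost to the $d$-th moment or to Lipschitz targets, and below Lipschitz smoothness it fails for networks of every size. Appendix E lists the limitations of these results.

## A Proof of the Upper Bound

Throughout the appendices, $M(x)=\sup_{r>0}r^{-d}\mu(B(x,r))$. Note that $M\ge1$ on $\mathcal X$.

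*Proof of Theorem 4.1.* **The mesh.** Call a triple $(z,r,t)$ with $z\in\mathcal X$ and $0<t\le r\le1$ *admissible* if
$$t^s\mu(B(z,r))^{1/d}\ge\epsilon r.$$
Define
$$h_\epsilon(x)=\inf\{t+\operatorname{dist}(x,B(z,r)):\ (z,r,t)\text{ admissible}\}.$$
This function is 1-Lipschitz. The triple $(z,1,\epsilon^{1/s})$ is admissible, so $h_\epsilon\le\epsilon^{1/s}$.

**Its size.** Let $y>h_\epsilon(x)$. Some admissible triple has $t<y$ and $B(z,r)\subset B(x,2r+y)$. Since $r\ge t$ and $s\ge1$,
$$M(x)^{1/d}\ge\frac{\epsilon\,t^{-s}r}{2r+y}\ge\frac{\epsilon\,t^{1-s}}{2t+y}\ge\frac{\epsilon}{3y^{s}}.$$
Let $y\downarrow h_\epsilon(x)$ and integrate. By Lemma A.2,
$$\int h_\epsilon^{-d}\,d\lambda\le(3/\epsilon)^{d/s}\int M^{1/s}d\lambda\le C\kappa\,\epsilon^{-d/s}.\tag{A.1}$$
Apply Lemma A.1 with $h=h_\epsilon$ and write $u=f-g$. This gives the dimension, the architecture and the error bound. It also gives $S\le C\epsilon^{1-1/s}$, because $|\ell(x)-\ell(x')|\le|u(x)-u(x')|$.

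**The slopes.** Fix $x\ne x'$. Put $r=|x-x'|$ and $b=\epsilon\,\mu(B(x,r))^{-1/d}$. We must show $S(x,x')\le Cb$. If $b\ge1$, this follows from the previous bound. Otherwise there are two cases.

- If $b\le r^{s-1}$, then $(x,r,(br)^{1/s})$ is admissible. Hence $h_\epsilon^s\le br$ at both points, and $|u(x)|+|u(x')|\le Cbr$.
- If $r^{s-1}<b<1$, then $s>1$ and $t=b^{1/(s-1)}$ lies in $(r,1)$. The triple $(x,t,t)$ is admissible, since $t^s\mu(B(x,t))^{1/d}\ge tb\,\mu(B(x,r))^{1/d}=\epsilon t$. Hence $h_\epsilon\le t$ on the segment $[x,x']$, and $|u(x)-u(x')|\le Crt^{s-1}=Cbr$.

This proves (4.1). The same argument gives (4.1) for any mesh $h\le h_\epsilon$ allowed in Lemma A.1.

**The tail.** For fixed $x$, the map $r\mapsto\mu(B(x,r))$ is the distribution function of $|x-x'|$. Therefore
$$\mu\{x':\mu(B(x,|x-x'|))\le v\}\le v\qquad(v\ge0),\tag{A.2}$$
and (4.2) follows. ∎

### A.1 Technical Lemmas

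**Lemma A.1 (Graded Approximation).** *Let $s\ge1$, and let $h:\mathcal X\to[0,1]$ be 1-Lipschitz with $\int h^{-d}d\lambda<\infty$. There is a space spanned by at most $C\int h^{-d}d\lambda$ functions, each a network of constant size with ReLU and squared-ReLU units, with the following property. Every $f\in\mathcal F^s$ has a model $g$ in this space such that $u=f-g$ satisfies*
$$|u(x)|\le Ch(x)^s,\qquad|u(x)-u(x')|\le C|x-x'|\max_{[x,x']}h^{s-1}.$$

*Proof.* For $k\ge0$ and $v\in2^{-k}\mathbb Z^d\cap\mathcal X$, let $\phi_{k,v}(x)=\prod_i(1-2^k|x_i-v_i|)_+$. For each $k$, these hat functions form a partition of unity on $\mathcal X$ with bounded overlap. Each is $C2^k$-Lipschitz and is supported in $B(v,2^{-k})$.

Let $T_v$ be the Taylor polynomial of $f$ at $v$ of degree $\lceil s\rceil-1$. Put $P_k=\sum_v\phi_{k,v}T_v$ and $e_k=f-P_k=\sum_v\phi_{k,v}(f-T_v)$. Taylor's theorem gives
$$\|e_k\|_\infty\le C2^{-ks},\qquad\operatorname{Lip}(e_k)\le C2^{-k(s-1)}.$$

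Let $A_k$ be the set of level-$k$ vertices with $h(v)\le2^{1-k}$, and let $\omega_k=\sum_{v\in A_k}\phi_{k,v}$. Then $0\le\omega_k\le1$ and $\operatorname{Lip}(\omega_k)\le C2^k$. Since $h$ is 1-Lipschitz, $\omega_k=1$ where $h\le2^{-k}$, and $\omega_k=0$ where $h\ge3\cdot2^{-k}$. Each hat has integral at least $2^{-(k+1)d}$, so
$$\sum_k\#A_k\le\sum_k2^{(k+1)d}\lambda\{h<3\cdot2^{-k}\}\le C\int h^{-d}d\lambda.$$
In particular, only finitely many $A_k$ are nonempty, and so $h>0$ everywhere. Define
$$g=P_0+\sum_{k\ge0}\omega_k(P_{k+1}-P_k).$$
A hat of level $k$ meets a bounded number of hats of levels $k$ and $k+1$. Thus $g$ lies in the span of $C\int h^{-d}d\lambda$ functions that do not depend on $f$, each a monomial of bounded degree times one or two hats. These are networks of constant size, because $4ab=(a+b)^2-(a-b)^2$ and $t^2=t_+^2+(-t)_+^2$.

Fix $x$, and choose $j\ge0$ with $2^{-j-1}<h(x)\le2^{-j}$. In a neighborhood of $x$ we have $\omega_k=1$ for $k<j$ and $\omega_k=0$ for $k\ge j+3$. There,
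$$u=e_j-\sum_{k=j}^{j+2}\omega_k(e_k-e_{k+1}).$$
Hence $|u(x)|\le Ch(x)^s$, and $u$ is $Ch(x)^{s-1}$-Lipschitz near $x$. Adding the local bounds along a segment gives the second estimate. ∎

The next estimates are classical consequences of the maximal inequality. We include the short proof.

**Lemma A.2.** *For $0<\gamma<1$, $\int M^\gamma d\lambda\le C_{d,\gamma}$. If $\mathrm{KL}(\mu)<\infty$, then*
$$\int M\,d\lambda\le C(1+\mathrm{KL}(\mu)),\qquad\int\log M\,d\mu\le2\,\mathrm{KL}(\mu)+C.$$

*Proof.* The maximal function of a finite measure of mass $m$ exceeds $t$ on a set of volume at most $Cm/t$ [14, Thm. 7.4]. Integrating this tail over $\mathcal X$ gives the first claim.

Let $a=2^{-d-1}$. The maximal function of $\rho\mathbf 1_{\{\rho\le at\}}$ is at most $t/2$, so
$$\lambda\{M>t\}\le\frac Ct\int_{\{\rho>at\}}\rho\,d\lambda.$$
Integrating over $t\ge1$ gives $\int M\,d\lambda\le1+C\int\rho\log^+(\rho/a)\,d\lambda$. The second claim follows because $\rho\log^+\rho\le\rho\log\rho+1/e$.

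Finally, Jensen's inequality gives $\int\log(M^{1/2}/\rho)\,d\mu\le\log\int M^{1/2}d\lambda\le C$. ∎

## B Proof of the Lower Bounds

Let $c_0=c_0(d,s)\in(0,1)$ be the constant chosen in Lemma B.1. Call a cube $Q$ of side $h$ *rough* for $(g,f)$ if
$$\lambda\{x\in Q:|\ell(x)-y|\ge c_0h^s\}\ge c_0\lambda(Q)\qquad\text{for every }y\in\mathbb R.$$
We apply this with $y=\ell(x')$, where $x'$ may lie anywhere in $\mathcal X$.

*Proof of Theorem 4.2.* Divide $\mathcal X$ into $m^d$ equal cubes, where $m=\lceil(32n)^{1/d}\rceil$. Take $f$ from Lemma B.1. For any $g\in\mathcal U$, the rough cubes have total volume at least $1/2$.

Since $r\ge1/m$, each rough cube $Q$ lies in a cube $Q'\subset\mathcal X$ of side $r$. For every $x'\in Q'$, at least a $c_0$ fraction of the points $x\in Q$ satisfy $S(x,x')\ge c_0m^{-s}/r$. These pairs have total measure at least $c_0r^d/2$. ∎

*Proof of Theorem 4.4.* Let $D_j=[2^{-j},2^{1-j}]^d$ for $j\ge1$. Let $\mu_0$ be uniform on each block $D_j$, with mass proportional to $j^{-3}$. Then $\mathrm{KL}(\mu_0)\le C\sum_jj^{-2}<\infty$. By convexity, $\mu=(1-\tau)\lambda+\tau\mu_0$ has relative entropy at most 1 for some $\tau=\tau(d)>0$.

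List the classes that make up $\mathcal U$ as $\mathcal U_1,\mathcal U_2,\dots$, repeating each infinitely often. Choose integers $m_i$ with $m_i^d\ge32\max\{1,\operatorname{cap}(\mathcal U_i)\}$. Divide a block $D_j$ into $m_i^d$ equal cubes and apply Lemma B.1. This gives a sum of bumps $f_i$, supported in the interior of $D_j$, such that every $g\in\mathcal U_i$ has
$$\iint_{D_j\times D_j}S\,d\mu\,d\mu\ge c\,\mu(D_j)^2\,\frac{(2^{-j}/m_i)^s}{2^{-j}}\ge c\,j^{-6}\,2^{j(1-s)}m_i^{-s}.$$
Since $s<1$, we can choose $j=j_i$ strictly increasing in $i$ so that the right side is at least 1.

Let $f=\sum_if_i$. Its partial sums have the form (B.1), so they lie in $\mathcal F^s$. For $s<1$ this class is closed under pointwise limits, so $f\in\mathcal F^s$. On $D_{j_i}$ we have $f=f_i$. For each $g\in\mathcal U$, infinitely many blocks therefore contribute at least 1 to $V_1(g,f)$. ∎

### B.1 Technical Lemma

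**Lemma B.1 (Rough Cubes).** *Let $n\ge1$ and $\operatorname{cap}(\mathcal U)\le n$. Let $Q_i=z_i+h_i[0,1]^d\subset\mathcal X$, $1\le i\le N$, be cubes with disjoint interiors, where $N\ge32n$. There is an $f\in\mathcal F^s$ of the form (B.1) such that, for every $g\in\mathcal U$, at least $N/2$ of the cubes are rough.*

*Proof.* Fix disjoint closed cubes $A$ and $A+w$ in $(0,1)^d$. Fix $\psi\in C_c^\infty((0,1)^d)$ equal to 1 on $A$ and to 0 on $A+w$. Let $q=2^{17}$. For $\theta\in\{1,\dots,q\}^N$, put
$$f_\theta(x)=\sum_i\theta_ib_i\,\psi\big((x-z_i)/h_i\big),\qquad b_i=\beta h_i^s.\tag{B.1}$$
By scaling, each summand has Hölder norm at most $Cq\beta$ on all of $\mathcal X$. At any two points, at most two summands or their derivatives are nonzero. Hence, for a small enough $\beta=\beta(d,s)$, every such sum lies in $\mathcal F^s$. Set $c_0=\min\{\beta/4,\lambda(A)/2\}$.

Suppose that every $\theta$ has a model $g_\theta\in\mathcal U$ with fewer than $N/2$ rough cubes. Draw $\xi$ uniformly from $A$, and put $x_i=z_i+h_i\xi$ and $x_i'=x_i+h_iw$. Then $f_\theta(x_i)=\theta_ib_i$ and $f_\theta(x_i')=0$.

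If $Q_i$ is not rough, there is a $y$ such that $|\ell-y|<b_i/4$ on $Q_i$ outside a set of volume less than $\frac12\lambda(A)h_i^d$. The points $x_i$ and $x_i'$ are uniform on disjoint sets of volume $\lambda(A)h_i^d$. With probability at least $1/2$ both avoid the exceptional set, and then $|\ell(x_i)-\ell(x_i')|<b_i/2$. Since $\big||u|-|v|\big|=\min_\pm|u\pm v|$, this says that
$$|g_\theta(x_i)+a\,g_\theta(x_i')-\theta_ib_i|<b_i/2\quad\text{for some }a\in\{\pm1\}.\tag{B.2}$$
For each $\theta$, the expected number of indices satisfying (B.2) is thus at least $N/4$. Now let $\theta$ be uniform. By averaging, we can fix $\xi$ so that the expectation over $\theta$ is at least $N/4$. With probability at least $1/8$ over $\theta$, at least $N/8$ indices then satisfy (B.2).

For this $\xi$, consider the $2qN$ tests
$$g(x_i)+a\,g(x_i')>(j-\tfrac12)b_i,\qquad 1\le i\le N,\quad a=\pm1,\quad1\le j\le q.$$
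By Sauer's lemma [16], a class of VC dimension at most $n$ has at most $(em/n)^n$ traces on $m\ge n$ points. So $\mathcal U$ produces at most $(2eqN/n)^n$ outcome vectors.

An outcome vector assigns to each $i$ a list of at most two numbers: for each sign $a$, the number of tests passed. If (B.2) holds, then $\theta_i$ is on the list produced by $g_\theta$. For fixed lists, the probability that at least $N/8$ coordinates of $\theta$ are on their lists is at most $2^N(2/q)^{N/8}=2^{-N}$. With $t=N/n\ge32$, a union bound gives
$$\tfrac18\le(2eq\,t\,2^{-t})^n\le2^{-7n},$$
a contradiction. ∎

## C Proof of the Sharp Rates

*Proof of Theorem 4.3.* The third row follows from Theorem 4.4 and $V_p\ge V_1$.

**Upper bounds, except for $s=1$, $p=d$.** Theorem 4.1 gives
$$V_p^p\le\int_0^{C\epsilon^{1-1/s}}pt^{p-1}\min\{1,(C\epsilon/t)^d\}\,dt\le C\begin{cases}\epsilon^p,&p<d,\\ \epsilon^d\log(e/\epsilon),&p=d,\\ \epsilon^{p(1-1/s)+d/s},&p>d.\end{cases}$$
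Take $\epsilon=(C\kappa/n)^{s/d}$ if this is at most 1. Otherwise use $g=0$, which has error at most 1 and $S\le d$.

**Lower bounds for $\mu=\lambda$.** With $\epsilon=cn^{-s/d}$, Theorem 4.2 gives
$$V_p^p\ge c\,\epsilon^d\int_\epsilon^{\epsilon n^{1/d}}t^{p-d-1}dt.$$
This proves the first row. For $s=1$, it gives $n^{-1/d}$, $((\log n)/n)^{1/d}$ and $n^{-1/p}$ in the three columns. These bounds prove the second row when $\min\{H,n\}<d$.

**The entropy factor.** Let $s=1$ and $J=\lfloor\min\{H,n\}/d\rfloor\ge1$. Let $k,m$ be positive integers with $N=J(km)^d\ge32n$. Divide $\mathcal X$ into $k^d$ equal cells. In each cell, place copies of the blocks $D_1,\dots,D_J$ scaled by $1/k$. Let $\mu$ be uniform on each copy, with mass $1/(Jk^d)$. Its density is at most $2^{Jd}$, so $\mathrm{KL}(\mu)\le H$.

Divide each copy into $m^d$ equal cubes, so that there are $N$ cubes of mass $1/N$. Given a class of capacity at most $n$, take $f$ from Lemma B.1 and let $g$ be any member of the class. At most $N/4$ cubes have level $j>\lceil3J/4\rceil$. Hence at least $N/4$ rough cubes have level $j\le\lceil3J/4\rceil$.

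Such a cube has side $2^{-j}/(km)$. The blocks of level at least $j$ in its cell have total mass at least $1/(4k^d)$, and they lie within distance $2^{1-j}/k$ of each of its points. Therefore
$$(\mu\otimes\mu)\Big\{S\ge\frac{c_0}{2m}\Big\}\ge\frac{c_0}{16k^d},\qquad\text{so}\qquad V_p\ge c\,m^{-1}k^{-d/p}.$$
Let $R=\lceil(32n/J)^{1/d}\rceil$. The choice $(k,m)=(1,R)$ gives $c(J/n)^{1/d}$, and $(k,m)=(R,1)$ gives $c(J/n)^{1/p}$. Together with the bound for $\lambda$, this proves all the lower bounds in the second row.

**The upper bound for $s=1$, $p=d$.** The model $g=0$ gives a constant bound, so we may assume $H<\infty$. Let $Z=\{z_1,\dots,z_m\}$ consist of $m=\lfloor n/2\rfloor$ independent samples from $\mu$. Enlarge it to a set $Z'$ of at most $n$ points by adding a grid with covering radius $Cn^{-1/d}$.

Whitney's extension operator is linear, and it extends each 1-Lipschitz function bounded by 1 on a closed subset of $\mathbb R^d$ to a $C$-Lipschitz function, with $C$ independent of the subset [15, Ch. VI, §2]. Let $g$ be the extension of $f|_{Z'}$. These models lie in a linear space of dimension at most $n$. The residual $f-g$ is $C$-Lipschitz and vanishes on $Z'$. Thus $\|f-g\|_\infty\le Cn^{-1/d}$ and, for all $f\in\mathcal F^1$,
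$$V_d^d\le C\,\Phi(Z),\qquad\Phi(Z)=\iint\min\Big\{1,\frac{\operatorname{dist}(x,Z)}{|x-x'|}\Big\}^d d\mu(x)\,d\mu(x').$$

Regard $x$ as a further sample $z_0$. Almost surely $z_0,\dots,z_m,x'$ are distinct. Let $r_i$ be the distance from $z_i$ to the nearest other $z_j$, and put
$$t_i=\tfrac12\min\{r_i,|z_i-x'|\},\qquad\delta=\min_i|z_i-x'|.$$
By exchangeability,
$$\mathbb E\,\Phi(Z)=\frac1{m+1}\,\mathbb E\sum_{i=0}^m\frac{(2t_i)^d}{|z_i-x'|^d}.$$
The open cubes $\{y\in\mathbb R^d:|y-z_i|<t_i\}$ are disjoint and have volumes $(2t_i)^d$. On the $i$-th cube, $\frac12|z_i-x'|\le|y-x'|\le\frac32|z_i-x'|$. The sum is therefore at most
$$C\int_{\delta/2\le|y|\le3/2}|y|^{-d}dy\le C\log(3/\delta).$$
Given $x'$, we have $\mathbb P[\delta\le t]\le(m+1)M(x')t^d$. Hence
$$\mathbb E[\log\delta^{-d}\mid x']\le1+\log\big((m+1)M(x')\big).$$
Lemma A.2 now gives $\mathbb E\,\Phi(Z)\le C(H+\log n)/n$. Some realization of $Z$ satisfies this bound. ∎

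## D Proof of the Rate for Individual Distributions

*Proof of Theorem 4.5.* Put $\gamma=d/(d+s)$, so that $1/\gamma=1+s/d$. Since $d\ge2$, Fubini's theorem shows that $U$ is finite $\lambda$-almost everywhere.

**Lower bound.** We may assume $I>0$. Fix $0<I'<I$. By approximation with simple functions and inner regularity, there are finitely many disjoint compact sets $E_j$ of positive volume, and numbers $\rho_j,U_j>0$, such that
$$\rho\ge\rho_j\ \text{ and }\ U>U_j\ \text{ on }E_j,\qquad\sum_j\lambda(E_j)(\rho_jU_j)^\gamma\ge I'.$$
Let $\tau=(I'/(64n))^{1/\gamma}$, and define $h_j$ by $\rho_jU_jh_j^{d+s}=\tau$. From the grid of side $h_j$, keep the cubes $Q\subset\mathcal X$ with $\lambda(Q\setminus E_j)\le\frac{c_0}2\lambda(Q)$. The following hold for large $n$.

- The kept cubes cover at least half of $E_j$. Indeed, the volume of the $h_j$-neighborhood of $E_j$ tends to $\lambda(E_j)$, so the discarded cubes meeting $E_j$ have total volume $o(1)$.
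- Cubes kept for different $j$ are disjoint, because the sets $E_j$ are at positive distances.
- For every $z\in E_j$, we have $\int(|z-x'|+h_j)^{-1}d\mu(x')>U_j$. This follows by compactness, since these continuous functions of $z$ increase to $U$ as $h_j\downarrow0$.

There are at least $\frac12I'\tau^{-\gamma}=32n$ kept cubes, so Lemma B.1 applies to any class of capacity at most $n$. Let $Q$ be a rough cube kept for $E_j$, and pick $z\in Q\cap E_j$. For every $x'$, the points $x\in Q$ with $|\ell(x)-\ell(x')|\ge c_0h_j^s$ have $\mu$-mass at least $\frac{c_0}2\rho_jh_j^d$. They also satisfy $|x-x'|\le|z-x'|+h_j$. So $Q$ contributes at least $\frac{c_0^2}2\tau$ to $V_1$. Summing over the rough cubes,
$$V_1\ge c\,n\tau\ge c\,(I')^{1/\gamma}n^{-s/d}.$$
Let $I'\uparrow I$. Comparison with Theorem 4.3 also shows that $I\le C$.

**Upper bound.** Fix $0<\tau\le1$ and put $I_\tau=\int(\rho U+\tau)^\gamma d\lambda$. Take a $\lambda$-null Borel set that carries the singular part of $\mu$ and contains $\{U=\infty\}$. Let $\vartheta=0$ on this set and $\vartheta=(\rho U+\tau)^{-1/(d+s)}$ elsewhere. Then
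$$\int\vartheta^{-d}d\lambda=I_\tau,\qquad\iint_{x\ne x'}\frac{\vartheta(x)^s}{|x-x'|}\,d\mu\,d\mu\le I_\tau.$$
Choose Lipschitz functions $v_j\ge\tau^\gamma$ within $1/j$ of $\min\{\vartheta^{-d},j\}$ in $L^1(\lambda+\mu)$. The functions $\vartheta_j=v_j^{-1/d}$ are Lipschitz and converge to $\vartheta$ in $\mu$-measure. For large $j$, they satisfy $\int\vartheta_j^{-d}d\lambda\le2I_\tau$.

Fix such a $j$ and set
$$\eta=(C_1I_\tau/n)^{1/d},\qquad\epsilon=\eta^sI_\tau^{-s/d},\qquad h=\min\{h_\epsilon,\eta\vartheta_j\}.$$
For large $n$, we have $\epsilon\le1$ and $h$ is 1-Lipschitz. By (A.1), $\int h^{-d}d\lambda\le CI_\tau\eta^{-d}$. For a suitable $C_1=C_1(d,s)$, Lemma A.1 therefore gives a space of dimension at most $n$. Its pointwise error bound and (4.1) give, for all $f\in\mathcal F^s$ and $x\ne x'$,
$$S(x,x')\le C\eta^s\min\Big\{\frac{\vartheta_j(x)^s+\vartheta_j(x')^s}{|x-x'|},\ \frac{I_\tau^{-s/d}}{\mu(B(x,|x-x'|))^{1/d}}\Big\}.$$
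The minimum does not depend on $n$. Its second entry is integrable, by (A.2) and $d\ge2$. By dominated convergence, the integral of the minimum has limit at most $2I_\tau$ as $j\to\infty$. Hence
$$\limsup_{n\to\infty}n^{s/d}\,\mathcal W_n^{s,1}(\mu)\le CI_\tau^{1+s/d}.$$
Finally, let $\tau\downarrow0$. ∎

## E Limitations

The results concern noiseless real-valued targets and the absolute loss. The constants depend on the dimension, and we have not optimized them. The lower bounds do not cover representations that fail to be Lipschitz in the input, such as the discrete metric of [1, Prop. 4.3]. As in [1], the probabilities in the certificate are taken over the data distribution, so they do not bound the success rate of an adversary who leaves that distribution.
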